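# Lower Bounds for Learning Halfspaces with Malicious Noise under Concentration and Anti-Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans, Long and Servedio learned origin-centered halfspaces to error $\epsilon$ under isotropic log-concave distributions, at malicious noise rate about $\epsilon^3$ and adversarial label noise rate about $\epsilon^2$. Their proofs use only concentration and anti-concentration. Later work reached the optimal rate $\Omega(\epsilon)$ by using more of log-concavity. We show that, for efficient statistical query (SQ) algorithms, the two properties alone do not allow this improvement.

Call an isotropic distribution on $\mathbf R^n$ *$k$-tame* if each marginal of dimension at most $k$ has a density bounded pointwise by a slightly inflated standard Gaussian density. In both noise models we prove the following.

- For every $T\ge2$ and every small enough fixed $\epsilon$, learning under $k$-tame distributions at noise rate $\epsilon^{1+c/(kT\ln T)}$ has SQ complexity $n^{\Omega(T)}$. The learner may output any hypothesis. Under a hardness assumption for sparse noisy parities, a corresponding bound holds for all algorithms.
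- Noise rate $\Omega(\epsilon^{1+2/k}/\log(1/\epsilon))$ can be tolerated in time $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(k)}$. This adapts an algorithm of Diakonikolas, Iakovidis and Ma.

So for SQ algorithms whose dependence on $n$ is a fixed, sufficiently large polynomial, the best exponent of $\epsilon$ is $1+\Theta(1/k)$.

## 1 Introduction

An *origin-centered halfspace* is a function $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$ on $\mathbf R^n$. We ask how much noise an efficient algorithm can tolerate while learning one to error $\epsilon$. The answer depends on what is assumed about the distribution $\mathcal D$ of the examples.

**Malicious Noise.** In this model [19, 15], each example is replaced with probability $\eta$ by one that an adversary chooses. In the *adversarial label noise* model, the points follow $\mathcal D$ and an $\eta$ fraction of the labels are wrong. With unlimited computation, one can tolerate $\eta=\Theta(\epsilon)$ in both.

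For isotropic log-concave $\mathcal D$, Klivans, Long and Servedio [16] gave polynomial-time algorithms that tolerate malicious noise at rate $\epsilon^3$ and label noise at rate $\epsilon^2$, up to logarithmic factors. Log-concavity enters their proofs through two consequences: light tails (*concentration*) and bounded one-dimensional densities (*anti-concentration*). Awasthi, Balcan and Long [2] improved both rates to $\Omega(\epsilon)$, which settles the log-concave case up to constants. Their analysis needs further properties of log-concave distributions.

This leaves the question of how far the results of [16] can be improved in the generality in which they were proved. We give a limit that holds even for very strong forms of the two properties.

**Definition 1.** A distribution $\mathcal D$ on $\mathbf R^n$ is *$k$-tame* if it is isotropic and, for every $j\le k$ and every $j\times n$ matrix $\Pi$ with orthonormal rows, the density of $\Pi\mathbf x$ at each $\mathbf u\in\mathbf R^j$ is at most
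$$1.01\,(2\pi)^{-j/2}e^{-0.49\|\mathbf u\|^2}.$$

Already for $k=1$, every direction has subgaussian tails and density at most $0.41$. This is more than the proofs in [16] use.

### 1.1 Main Results

Our first result is an unconditional lower bound in the statistical query model [14].

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $k\ge1$ and $T\ge2$ be integers, let $\alpha=c/(kT\ln T)$, and fix $\epsilon>0$ with $\epsilon^\alpha\le1/2$. Suppose an SQ algorithm learns origin-centered halfspaces to error $\epsilon$ under every $k$-tame distribution on $\mathbf R^n$ with malicious noise at rate $\epsilon^{1+\alpha}$. If $n$ is large enough, the algorithm makes more than $n^{T/4}$ queries or uses tolerance below $n^{-T/4}$. The same holds for adversarial label noise.*

For example, when $k=1$, tolerating noise $\epsilon/C$ for any constant $C\ge2$ requires SQ complexity $n^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$. Polynomial regression tolerates label noise at rate $\Omega(\epsilon)$ in time $n^{\mathrm{poly}(1/\epsilon)}$ [13, 10].

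We know of no earlier bound that rules out a linear noise rate with complexity $F(\epsilon)\cdot\mathrm{poly}(n)$, for arbitrary $F$ and arbitrary hypotheses, under light-tailed anti-concentrated distributions. The closest results are of three kinds.

- Daniely [4] and Tiegel [17] proved hardness for arbitrary distributions. Their examples are vectors of monomials, which have heavy tails. Shrinking such an instance repairs the tails, but anti-concentration then forces $\epsilon$ to vanish as $n$ grows.
- Gaussian lower bounds such as [6] concern error $\eta+\epsilon$. By [2], they cannot extend to large constant multiples of $\eta$.
- Frei, Cao and Gu [9] obtained error $\tilde O(\sqrt\eta)$ from concentration and anti-concentration. Ji et al. [12] gave a matching lower bound for logistic regression.

Diakonikolas, Kontonis, Tzamos and Zarifis [8] tolerate label noise $\Omega(\epsilon)$ when the two-dimensional densities have a light-tailed upper bound and are also bounded *below* near the origin. Theorem 1 with $k=2$ shows that SQ algorithms cannot do without the second condition.

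Our construction is an efficient reduction, so it also applies outside the SQ model. The assumption below, stated precisely in Appendix A, says that detecting a noisy parity of $t$ out of $N$ bits takes time $N^{\Omega(t)}$.

**Theorem 2.** *Assume the sparse noisy parity hypothesis. For every $a\ge1$ there is $c_a>0$ such that the following holds for all fixed $k$ and $\epsilon$ with $\epsilon^{c_a/k}\le1/2$. In either noise model, no $O(n^a)$-time algorithm learns origin-centered halfspaces to error $\epsilon$ under every $k$-tame distribution at noise rate $\epsilon^{1+c_a/k}$.*

Finally, the dependence on $k$ is of the right order.

**Theorem 3.** *For $1\le k\le n$ and $\epsilon\le1/2$, origin-centered halfspaces can be learned to error $\epsilon$ under every $k$-tame distribution, in either noise model, at noise rate $\Omega(\epsilon^{1+2/k}/\log(1/\epsilon))$ and in time $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(k)}$. The algorithm can use either examples or statistical queries of tolerance $1/\mathrm{poly}(n/\epsilon)$.*

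The idea behind Theorem 3 is due to Diakonikolas, Iakovidis and Ma [5]. They obtain error $\tilde O(\eta)$ on the hypercube by using anti-concentration in subspaces of dimension $O(\log(1/\eta))$. We adapt their proper learner and track its dependence on the dimension. Together with Theorem 1, this determines how much anti-concentration a near-linear noise rate requires.

**Corollary 1.** *Let $k=k(\epsilon)$. In either noise model, SQ algorithms of complexity $F(\epsilon)\cdot\mathrm{poly}(n)$ can tolerate noise $\epsilon/\mathrm{polylog}(1/\epsilon)$ under all $k$-tame distributions if and only if $k=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.*

*Proof.* If $k$ is this large, then $\epsilon^{2/k}\ge1/\mathrm{polylog}(1/\epsilon)$ and Theorem 3 applies. Conversely, suppose that complexity $F(\epsilon)n^a$ suffices for noise $\epsilon/\log^B(1/\epsilon)$. Fix an integer $T>\max(4a,1)$. For small $\epsilon$, Theorem 1 forces $\epsilon^\alpha>\log^{-B}(1/\epsilon)$, which is the claimed bound on $k$. □

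### 1.2 Techniques

**Parities as Halfspaces.** A polynomial of degree $d$ can agree with the parity of $Td$ bits on all but an $e^{-\Omega(d/T)}$ fraction of inputs. This idea goes back to Aspnes et al. [1], and Daniely [4] used it to prove hardness for halfspaces. It turns a sparse parity into a noisy halfspace over monomials. The number of monomials that the halfspace uses does not depend on $n$.

**Removing Heavy Tails.** Monomials are strongly dependent, so many of their linear combinations have heavy tails. Our main step is to multiply each coordinate by an independent variable that equals $p$ with probability $1-p$ and equals $p-1$ otherwise.

The multiplier is bounded and has mean zero, so the result is subgaussian in every direction, whatever the original dependencies were. Yet for small $p$, all the multipliers that the sparse target reads usually equal $p$, and its value is unchanged. The required $p$ is independent of $n$, which lets us keep $\epsilon$ fixed.

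**Hiding the Instance in a Gaussian.** We smooth the hard instance and give it weight $4\epsilon$. The remaining weight goes to a Gaussian with a thin slab removed. The target hyperplane is so close to the central hyperplane of the slab that the Gaussian examples reveal nothing about the parity.

Malicious noise needs one more step. The clean distribution must leave out the mislabeled points, and this disturbs its covariance. We restore exact isotropy by a small reweighting that the adversary can conceal.

**Organization.** Section 2 gives the construction and treats label noise. Section 3 treats malicious noise and completes the proofs of Theorems 1 and 2. Section 4 proves Theorem 3. The models are defined in Appendix A.

## 2 Tame distributions and adversarial label noise

We write $\gamma_j$ for the standard Gaussian density on $\mathbf R^j$. Constants in $O(\cdot)$ are absolute, except in running times.

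### 2.1 Two tools

**Lemma 1.** *Let $d\ge1$, $t=Td$ and $K=(5T)^{2d}$. There are at most $K$ multilinear monomials of degree at most $d$ in $t$ variables. Some combination $P$ of them, whose coefficients have $\ell_1$ norm at most $K$, satisfies $P(\mathbf z)=\prod_i z_i$ for all $\mathbf z\in\{-1,1\}^t$ with $|\sum_i z_i|\le d$.*

*Proof.* The number of monomials is at most $(eT)^d\le K$. Let $m=\sum_i(1-z_i)/2$. When $|\sum_i z_i|\le d$, the value $m$ lies in a fixed set $\{m_0,\dots,m_0+d\}$ with $0\le m_0\le t$. Put
$$P(\mathbf z)=(-1)^{m_0}\sum_{i=0}^d(-2)^i\binom{m-m_0}{i}.$$
By the binomial theorem, $P=(-1)^m$ on that set. On the whole cube,
$$|P|\le2^d\sum_{i\le d}\binom{2t}{i}\le(4eT)^d.$$
By Parseval's identity and Cauchy–Schwarz, the coefficients have $\ell_1$ norm at most $(eT)^{d/2}(4eT)^d\le K$. □

The next lemma removes the heavy tails. It assumes nothing about the distribution of $\boldsymbol\phi$.

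**Lemma 2.** *Let $\boldsymbol\phi$ be any random vector in $\{-1,1\}^{n-1}$. Independently of it and of each other, let $b_1,\dots,b_{n-1}$ be Bernoulli variables with mean $p$ and let $g_0,\dots,g_{n-1}$ be standard Gaussians. For $0<\sigma_0\le\sigma\le1/2$, define*
$$x_0=\sigma_0g_0,\qquad x_i=\phi_i(p-b_i)+\sigma g_i\quad(i\ge1).\tag{1}$$
*Then every $j$-dimensional marginal of $\mathbf x$ has density at most $\sigma_0^{-1}\sigma^{-(j-1)}\gamma_j$.*

*Proof.* Let $X_0=0$ and $X_i=\phi_i(p-b_i)$. Given $\boldsymbol\phi$, the $X_i$ are independent, have mean zero, and lie in intervals of length 1. Hoeffding's lemma gives $\mathbf E[e^{\mathbf a\cdot\mathbf X}]\le e^{\|\mathbf a\|^2/8}$ for every $\mathbf a$.

Let $\Pi$ have $j$ orthonormal rows, and let $\boldsymbol\pi$ be its column number 0, so $\|\boldsymbol\pi\|\le1$. The Gaussian part of $\Pi\mathbf x$ has covariance $S=\sigma^2I-(\sigma^2-\sigma_0^2)\boldsymbol\pi\boldsymbol\pi^\top$. Hence $\det S\ge\sigma_0^2\sigma^{2(j-1)}$ and $S\preceq I/4$.

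For all $\mathbf u$ and $\mathbf a$ we have $-\frac12\mathbf a^\top S^{-1}\mathbf a\le\frac12\mathbf u^\top S\mathbf u-\mathbf u\cdot\mathbf a$. Taking $\mathbf a=\mathbf u-\Pi\mathbf X$, the density of $\Pi\mathbf x$ at $\mathbf u$ is at most
$$\frac{\mathbf E\big[\exp(\|\mathbf u\|^2/8-\|\mathbf u\|^2+\mathbf u\cdot\Pi\mathbf X)\big]}{(2\pi)^{j/2}\sqrt{\det S}}\le\frac{e^{-3\|\mathbf u\|^2/4}}{(2\pi)^{j/2}\sigma_0\sigma^{j-1}}.\qquad□$$

### 2.2 The Construction

Given $k,T,\epsilon$ as in Theorem 1, set
$$d=\left\lfloor\frac{\ln(1/\epsilon)}{48k\ln(5T)}\right\rfloor,\qquad t=Td,\qquad K=(5T)^{2d},$$
$$p=K^{-3},\qquad\sigma=K^{-6},\qquad\sigma_0=\sigma\sqrt\epsilon,\qquad\theta=\epsilon^{1/4},\qquad\beta=e^{-d/(2T)}.$$

The condition $\epsilon^\alpha\le1/2$ gives $\epsilon\le2^{-k/c}$. So by taking $c$ small, we may assume that $\epsilon$ and $k\theta$ are below any given constant.

Since $\ln(5T)\le4\ln T$, for small $c$ we also have $d\ge T\alpha\ln(1/\epsilon)/(384c)\ge1$. Therefore
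$$\sigma^{-k}\le\epsilon^{-1/4},\qquad\epsilon\le p\le1/K\le\beta\le2^{1-1/(768c)}\epsilon^\alpha.\tag{2}$$
In particular, once $c$ is small enough, a noise rate of $O(\epsilon\beta)$ is at most $\epsilon^{1+\alpha}$.

Let $N$ be the largest integer with $(N+1)^d\le n-1$. For $\mathbf z\in\{-1,1\}^N$, let $\boldsymbol\phi(\mathbf z)\in\{-1,1\}^{n-1}$ list the multilinear monomials of degree at most $d$, padded with ones.

Fix a set $J\subseteq[N]$ of size $t$, and write $\chi_J(\mathbf z)=\prod_{i\in J}z_i$. Let $C_J$ be the set of coordinates that hold the monomials in $\mathbf z_J$. By Lemma 1, $|C_J|\le K$, and there is a vector $\mathbf v_J$ supported on $C_J$ with
$$\|\mathbf v_J\|_1\le K,\qquad\mathbf v_J\cdot\boldsymbol\phi(\mathbf z)=P(\mathbf z_J).$$
The target is $f_J(\mathbf x)=\mathrm{sign}(\mathbf w_J\cdot\mathbf x)$, where $\mathbf w_J=(K/\sqrt\epsilon,\ \mathbf v_J)$.

The distribution $Q_J$ of labeled examples is a mixture of two parts.

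1. With probability $1-4\epsilon$, output an *easy* example. Draw $\mathbf x$ from the standard Gaussian conditioned on $|x_0|>\theta$, and label it $\mathrm{sign}(x_0)$.
2. With probability $4\epsilon$, output a *hard* example. Draw $\mathbf z$ uniformly, and form $\mathbf x$ from $\boldsymbol\phi(\mathbf z)$ by (1). Draw a uniform sign $s$, and a sign $\omega$ that equals $-1$ with probability $1/K$. Output $(s\mathbf x,\ s\omega\chi_J(\mathbf z))$.

The marginal $\mu$ of $Q_J$ on $\mathbf R^n$ does not depend on $J$.

### 2.3 Properties of the examples

Call an easy example *good* if $|x_i|\le1/\theta$ for all $i\in C_J$. Call a hard example *good* if

- $\omega=1$ and $|\sum_{i\in J}z_i|\le d$,
- $b_i=0$ for all $i\in C_J$, and
- $|g_i|\le K$ for all $i\in C_J\cup\{0\}$.

**Lemma 3.** *Every good example is labeled according to $f_J$. A hard example is good with probability at least $1-5\beta$, and an example from $Q_J$ is good with probability $1-O(\epsilon\beta)$.*

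*Proof.* For a good easy example, coordinate 0 contributes more than $K\theta/\sqrt\epsilon=K/\theta$ in absolute value to $\mathbf w_J\cdot\mathbf x$. The other coordinates together contribute at most $K/\theta$.

For a good hard example, before multiplication by $s$,
$$\mathbf w_J\cdot\mathbf x=p\,\chi_J(\mathbf z)+K\sigma g_0+\sigma\sum_{i\in C_J}(\mathbf v_J)_i\,g_i.$$
The last two terms total at most $2\sigma K^2<p$ in absolute value. So both kinds of good example are correctly labeled.

By Hoeffding's inequality and a union bound, a hard example fails to be good with probability at most
$$1/K+2e^{-d^2/(2t)}+Kp+2(K+1)e^{-K^2/2}\le5\beta.$$
An easy example fails with probability at most $2Ke^{-1/(2\sqrt\epsilon)}\le\epsilon^2\le\epsilon\beta$. □

Say that a distribution is *nearly tame* if

- it has mean zero,
- its covariance is $\mathrm{diag}(a_0,a_1,\dots,a_1)$ with $a_0,a_1=1+O(\theta)$, and
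- each marginal of dimension $j\le k$ has density at most $(1+O(\theta))\gamma_j$.

To *normalize* such a distribution is to divide each coordinate by its standard deviation.

**Lemma 4.** *The distribution $\mu$ is nearly tame. Normalizing a nearly tame distribution makes it $k$-tame.*

*Proof.* The easy part has independent symmetric coordinates. In the hard part, the coordinates are independent with mean zero given $\mathbf z$ and $s$. So $\mu$ has mean zero and diagonal covariance. Writing $\kappa=p(1-p)+\sigma^2$, the variances are
$$a_1=1-4\epsilon+4\epsilon\kappa,\qquad a_0=(1-4\epsilon)\,\mathbf E\big[g_0^2\,\big|\,|g_0|>\theta\big]+4\epsilon\sigma_0^2.$$
Both are $1+O(\theta)$.

The easy part is a Gaussian conditioned on an event of probability $1-O(\theta)$. It therefore contributes at most $(1+O(\theta))\gamma_j$ to a marginal density. By Lemma 2 and (2), the hard part contributes at most
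$$4\epsilon\cdot\epsilon^{-1/2}\sigma^{-k}\gamma_j\le4\theta\gamma_j.$$

For the second claim, let $\Lambda$ be the normalizing matrix. Write $\Pi\Lambda=M\Pi'$, where $M=(\Pi\Lambda^2\Pi^\top)^{1/2}$ and $\Pi'$ has orthonormal rows. All eigenvalues of $M$ are $1+O(\theta)$. So the density of $\Pi\Lambda\mathbf x$ at $\mathbf u$ is at most
$$(1+O(\theta))^{j+1}(2\pi)^{-j/2}e^{-(1-O(\theta))\|\mathbf u\|^2/2}.$$
Since $k\theta$ is small, this meets Definition 1. □

Normalization maps origin-centered halfspaces to origin-centered halfspaces. Thus, after a change of coordinates that does not depend on $J$, each $Q_J$ has a $k$-tame marginal and label noise rate at most $\epsilon^{1+\alpha}$. This change of coordinates does not affect the arguments below, so we keep the original coordinates.

### 2.4 What statistical queries reveal

Say that a hypothesis $h$ *fails on $J$* if, with probability greater than $\epsilon$, an example from $Q_J$ is hard, good and misclassified by $h$. The next proof is the orthogonality argument of Blum et al. [3].

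**Lemma 5.** *Let $n$ be large, and consider an SQ algorithm that makes at most $n^{T/4}$ queries of tolerance $\tau\ge n^{-T/4}$. For some $J$ and some valid oracle for $Q_J$, its output fails on $J$ with probability greater than $1/2$.*

*Proof.* Let $Q_*$ be obtained from $Q_J$ by giving the hard examples uniformly random labels. It does not depend on $J$. The oracle for $Q_J$ answers with the expectation under $Q_*$ whenever that answer is valid.

For a function $q:\mathbf R^n\to[-1,1]$, put $\hat q(J)=\mathbf E[q(s\mathbf x)\,s\chi_J(\mathbf z)]$, where the expectation is over the generation of a hard example. The variables $s\chi_J(\mathbf z)$ are orthonormal, so $\sum_J\hat q(J)^2\le1$.

Any query has the form $q_0(\mathbf x)+y\,q_1(\mathbf x)$ with $|q_1|\le1$. Its expectations under $Q_J$ and $Q_*$ differ by $4\epsilon(1-2/K)\hat q_1(J)$. This exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $J$.

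Fix the algorithm's random bits, and run it for at most $n^{T/4}$ queries with the answers of $Q_*$. Let $h$ be its output, chosen arbitrarily if it has not halted. For all but $n^{3T/4}+16$ sets $J$, this is also its run on $Q_J$, and $\hat h(J)\le1/4$.

For such a $J$, the hypothesis disagrees with $s\chi_J(\mathbf z)$ on at least $3/8$ of the hard examples. By Lemma 3, the good hard examples that it misclassifies have mass at least $4\epsilon(3/8-5\beta)>\epsilon$.

Since $d$ and $T$ are fixed, $\binom Nt$ grows as a constant times $n^T$. For large $n$, the exceptional sets are therefore fewer than half of all sets. Averaging over the random bits proves the lemma. □

A hypothesis that fails on $J$ has error greater than $\epsilon$ under $\mu$. This proves Theorem 1 for adversarial label noise.

## 3 Tame distributions and malicious noise

### 3.1 Restoring isotropy

A malicious adversary cannot choose which clean examples to replace. We must therefore find a correctly labeled tame distribution *inside* $Q_J$.

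**Lemma 6.** *There is a nearly tame distribution $\mathcal D_J$, whose covariance does not depend on $J$, such that $Q_J$ arises from $f_J$ and $\mathcal D_J$ by malicious noise at rate $O(\epsilon\beta)$. A hypothesis that fails on $J$ has error greater than $\epsilon$ under $\mathcal D_J$.*

*Proof.* Let $G=G_{\rm easy}+G_{\rm hard}$ be the measure obtained by restricting $Q_J$ to good examples. Its mass $Z=1-O(\epsilon\beta)$ does not depend on $J$. Both parts are symmetric about the origin.

We first compute the second moments of $G$. Goodness does not depend on the Gaussian and Bernoulli variables of coordinates outside $C_J\cup\{0\}$. It is also unchanged by negating coordinate 0. So every off-diagonal entry outside the block $C_J\times C_J$ vanishes, and every coordinate outside $C_J\cup\{0\}$ has second moment
$$\tilde a=\mathrm{mass}(G_{\rm easy})+\kappa\cdot\mathrm{mass}(G_{\rm hard})=1+O(\epsilon).$$
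Coordinate 0 has second moment $1+O(\theta)$. Neither value depends on $J$.

Write the block $C_J\times C_J$ as $\tilde aI+E$. By Cauchy–Schwarz, the hard part contributes at most $4\epsilon\kappa\le8\epsilon p$ to $|E_{ij}|$. The easy part contributes only on the diagonal, through the truncation at $1/\theta$, and by at most $\epsilon^2$. Hence $|E_{ij}|=O(\epsilon p)$.

We now cancel $E$. Under $G_{\rm easy}$, scaled to have mass 1, the coordinates are independent and symmetric. Those in $C_J$ are standard Gaussians conditioned on $[-1/\theta,1/\theta]$. For $i<j$ in $C_J$, define
$$H_{ij}(\mathbf x)=c_1\,\mathrm{sign}(x_ix_j),\qquad H_{ii}(\mathbf x)=c_2\big(\mathbf 1_{|x_i|>1}-c_3\big).$$
Choose $c_3$ so that $H_{ii}$ has mean zero. Choose $c_1$ and $c_2$ so that $\int H_{ij}\,x_ix_j\,dG_{\rm easy}=1$ for all $i\le j$. These constants are $O(1)$. By independence and symmetry, $H_{ij}$ is orthogonal under $G_{\rm easy}$ to constants and to every other monomial of degree two.

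Put $\zeta=-\sum_{i\le j}E_{ij}H_{ij}$, and let $G'=G+\zeta\,G_{\rm easy}$. Then
$$\lambda:=\sup|\zeta|=O(K^2\epsilon p)=O(\epsilon/K)=O(\epsilon\beta).$$
So $G'$ is a nonnegative measure of mass $Z$, labeled according to $f_J$. It has mean zero because $\zeta$ is even, and its block $C_J\times C_J$ of second moments is exactly $\tilde aI$.

Let $\mathcal D_J$ be the marginal of $G'/Z$ on $\mathbf R^n$. Its covariance has the required form and does not depend on $J$. Also $\mathcal D_J\le(1+O(\epsilon))\mu$ as measures, so $\mathcal D_J$ is nearly tame by Lemma 4.

Finally, $G'\le(1+\lambda)Q_J$. Hence
$$Q_J=(1-\eta)\,G'/Z+\eta B$$
for some distribution $B$, where $\eta=1-Z/(1+\lambda)=O(\epsilon\beta)$. The adversary draws its examples from $B$. The last claim of the lemma holds because $G'/Z\ge G_{\rm hard}$. □

### 3.2 Proofs of Theorems 1 and 2

By Lemma 4, a single diagonal map makes all the $\mathcal D_J$ $k$-tame. By (2), the noise rate in Lemma 6 is at most $\epsilon^{1+\alpha}$. Lemma 5 now gives Theorem 1 for malicious noise. □

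For Theorem 2, let $b$ and $t_0$ be the constants in the sparse noisy parity hypothesis. Choose an integer $T\ge\max(2,t_0,(a+1)/b)$, and put $c_a=c/(T\ln T)$. Suppose that an $O(n^a)$-time learner exists for some $k$ and $\epsilon$ as in the theorem.

We are given pairs $(\mathbf z,y)$ with $\mathbf z$ uniform in $\{-1,1\}^N$. Either $y$ is a uniform sign, or it is $\chi_J(\mathbf z)$ flipped with probability $1/K$, where $|J|=t\ge t_0$. Set $n=(N+1)^d+1$.

Run the construction of Section 2.2 with a fresh pair $(\mathbf z,y)$ in place of $(\mathbf z,\omega\chi_J(\mathbf z))$ for each hard example, and normalize. This takes time $O(n)$ per example and needs no knowledge of $J$. It produces $Q_*$ in the first case and $Q_J$ in the second. Run the learner up to its time bound, and test its hypothesis on fresh hard examples.

In the first case, every hypothesis has error exactly $1/2$ on the hard examples. In the second, with probability at least $1/2$ the hypothesis does not fail on $J$. Its error on the hard examples is then at most $1/4+5\beta<3/8$.

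A constant number of repetitions therefore distinguishes the two cases, in time
$$O(n^{a+1})=O(N^{(a+1)t/T})=O(N^{bt}).$$
This contradicts the hypothesis. □

## 4 An algorithm for tame distributions

In this section we prove Theorem 3. The algorithm first removes outliers, using the approach of [16] with the tail test of [7]. It then runs the recursive search over balls from [5].

Let $\eta=c'\epsilon^{1+2/k}/\ln(1/\epsilon)$ for a small constant $c'$, and set
$$\ell=\ln(1/\eta),\qquad R=\sqrt{n/\eta},\qquad\xi=\eta/R^2,\qquad\Phi(s)=2e^{-s^2/3}+\xi.$$
Let $\mathbf w^*$ be the unit normal of the target. In both noise models, the distribution of the examples is a sum of measures $Q=G+B$. Here $G$ is correctly labeled and has marginal at most $\mathcal D$, and $B$ has mass at most $\eta$. We use statistical queries to $Q$, and turn to examples in Section 4.4.

### 4.1 Properties of the clean examples

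We use only the following facts about $\mathcal D$. In them, $\mathbf u$ is any unit vector.

- **(a)** $\Pr[|\mathbf u\cdot\mathbf x|>s]\le\Phi(s)$ for all $s\ge0$.
- **(b)** $\Pr[\|\mathbf x\|>R]\le2\eta$, and $\mathbf E[(\mathbf u\cdot\mathbf x)^2\mathbf 1_{\|\mathbf x\|\le R}]=1+O(\eta\ell)$.
- **(c)** Let $\rho^2=(k/e)(\epsilon/8)^{2/k}$. The projection of $\mathbf x$ on any $k$-dimensional subspace has length at most $\rho$ with probability at most $\epsilon/6$.
- **(d)** Every $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|\le(\epsilon/8)^2$ has error at most $\epsilon/2$.

Fact (a) follows from Definition 1, and (b) follows from isotropy, Markov's inequality and the subgaussian tails. For (c), a ball of radius $\rho$ in $\mathbf R^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$, so the probability is at most $1.01\epsilon/8$. For (d), an error requires $|\mathbf w^*\cdot\mathbf x|\le\epsilon/8$ or $|(\mathbf w-\mathbf w^*)\cdot\mathbf x|\ge\epsilon/8$. These events have total probability at most $\epsilon/8+\epsilon^2/64$.

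We also use one estimate several times. Suppose a measure $\nu$ on the ball of radius $R$ satisfies $\nu(|\mathbf u\cdot\mathbf x|>s)=O(\min(\eta,\Phi(s)))$ for all integers $0\le s\le R$. Then
$$\int(\mathbf u\cdot\mathbf x)^2d\nu\le\sum_{0\le s\le R}(2s+1)\,\nu(|\mathbf u\cdot\mathbf x|>s)=O(\eta\ell).\tag{3}$$

### 4.2 Removing outliers

**Lemma 7.** *In time $\mathrm{poly}(n/\eta)$ we can find a subset $U$ of the ball of radius $R$ such that $Q(U)\ge1-4\eta$ and $\int_U(\mathbf u\cdot\mathbf x)^2dB=O(\eta\ell)$ for every unit vector $\mathbf u$.*

*Proof.* Start with $U$ equal to the ball, and repeat the following steps.

1. Estimate $\int_U\mathbf x\mathbf x^\top dQ$ to within $\eta$ in operator norm. Let $\mathbf u$ be a top eigenvector of the estimate.
2. For each integer $0\le s\le R$, estimate the $Q$-mass of $U\cap\{|\mathbf u\cdot\mathbf x|>s\}$ to within $\xi$.
3. If some estimate exceeds $4\Phi(s)$, delete one such set from $U$. Otherwise stop.

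A deleted set has $Q$-mass at least $3\Phi(s)$ and $G$-mass at most $\Phi(s)$. So its $B$-mass is at least $\xi$ and at least its $G$-mass. There are thus at most $R^2$ deletions, and together they remove $G$-mass at most $\eta$. With (b), this gives $Q(U)\ge1-4\eta$.

At termination, (3) applies to the restriction of $B$ to $U$ in the direction $\mathbf u$. With (b), this gives $\int_U(\mathbf u\cdot\mathbf x)^2dQ\le1+O(\eta\ell)$. By the choice of $\mathbf u$, the same bound holds in every direction.

The restriction of $G$ to $U$ is obtained from the restriction of $\mathcal D$ to the ball by removing mass $O(\eta)$. By (a), (b) and (3), its second moment is at least $1-O(\eta\ell)$ in every direction. Subtracting proves the lemma. □

### 4.3 Halving the search radius

**Lemma 8.** *Given a ball $W$ of radius $r$, we can find a vector $\mathbf w$ and $2^{O(k)}$ balls of radius $r/2$ in time $2^{O(k)}\mathrm{poly}(n/\eta)$, with the following guarantee. If $\mathbf w^*\in W$, then either $\mathbf w$ has error at most $\epsilon/2+4\eta$ on $Q$, or one of the new balls contains $\mathbf w^*$.*

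*Proof.* Let $\psi(s)$ equal 1 for $s\le0$, equal 0 for $s\ge\eta r$, and be linear in between. Define
$$\mathbf g(\mathbf w)=\int_U\psi(y\,\mathbf w\cdot\mathbf x)\,y\mathbf x\,dQ.$$
We first find $\mathbf w\in W$ such that
$$\mathbf g(\mathbf w)\cdot(\mathbf w'-\mathbf w)\le\eta r\quad\text{for all }\mathbf w'\in W.\tag{4}$$

The field $-\mathbf g$ is $R^2/(\eta r)$-Lipschitz, and it is the gradient of a function that varies by at most $2rR$ on $W$. At the current point $\mathbf w$, estimate $\mathbf g(\mathbf w)$ to within $\eta/16$, and choose $\mathbf w'$ to maximize the estimated left side of (4). If the maximum is at most $3\eta r/4$, then (4) holds.

Otherwise the true value at $\mathbf w'$ is at least $\eta r/2$. Moving a fraction $\eta^2/(8R^2)$ of the way to $\mathbf w'$ then lowers the function by at least $\eta^3r/(32R^2)$. So $O(R^3/\eta^3)$ steps suffice.

Now suppose that $\mathbf w^*\in W$. Put
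$$\Delta=\mathbf w^*-\mathbf w,\qquad M=\{(\mathbf x,y):\mathbf x\in U,\ y\,\mathbf w\cdot\mathbf x\le0\},\qquad A=\int_M\mathbf x\mathbf x^\top dQ.$$
A clean example with $\psi(y\,\mathbf w\cdot\mathbf x)>0$ has $y\,\Delta\cdot\mathbf x\ge-\eta r$, and hence $|\Delta\cdot\mathbf x|\le y\,\Delta\cdot\mathbf x+2\eta r$. By (4), Lemma 7 and Cauchy–Schwarz,
$$\int_M|\Delta\cdot\mathbf x|\,dG\le\mathbf g(\mathbf w)\cdot\Delta+\int_U|\Delta\cdot\mathbf x|\,dB+2\eta r=O(\eta\sqrt\ell\,r).$$

We split $\Delta^\top A\Delta$ into three parts, each of which is $O(\eta\ell r^2)$.

- For clean examples with $|\Delta\cdot\mathbf x|\le\sqrt{3\ell}\,\|\Delta\|$, use the last display.
- The remaining clean examples have mass at most $3\eta$ by (a), so (3) applies.
- For noisy examples, use Lemma 7.

Thus
$$\Delta^\top A\Delta=O(\eta\ell r^2).\tag{5}$$

If $Q(M)\le\epsilon/2$, the first alternative of the lemma holds. Otherwise $G(M)\ge\epsilon/3$. By (c), the trace of $A$ on every $k$-dimensional subspace is then at least $\rho^2\epsilon/6$. So the $k$th smallest eigenvalue of $A$ is at least
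$$\rho^2\epsilon/(6k)=\Omega(\epsilon^{1+2/k}).$$

Estimate $A$ to within $\eta$ in operator norm, and let $V$ be spanned by the bottom $k-1$ eigenvectors of the estimate. By (5), the squared distance from $\Delta$ to $V$ is $O(\eta\ell r^2/\epsilon^{1+2/k})$. For small $c'$, this is at most $(r/4)^2$.

Take a grid of spacing $r/(2\sqrt k)$ in $V$. By a volume argument, it has $2^{O(k)}$ points of norm at most $3r$. One of them is within $r/2$ of $\Delta$. Translating these points by $\mathbf w$ gives the centers of the new balls. □

### 4.4 Proof of Theorem 3

Apply Lemma 8 recursively, starting from the unit ball, until the radius is at most $(\epsilon/8)^2$. The recursion has $(1/\epsilon)^{O(k)}$ nodes. Collect all the vectors $\mathbf w$ and all the centers.

By Lemma 8 and (d), one of these candidates has error at most $\epsilon/2+4\eta$ on $Q$. Estimate each candidate's error to within $\eta$, and output the best one. Its error under $\mathcal D$ is at most $\epsilon/2+7\eta\le3\epsilon/4$.

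To use examples, possibly with an adaptive malicious adversary, let the noise rate be at most $\eta/2$. Draw $\mathrm{poly}(n/\eta)$ examples, and let $Q$ be their empirical distribution. Replace $\mathcal D$ by the empirical distribution of the draws before corruption.

With high probability, at most an $\eta$ fraction of the examples are noisy. Facts (a)–(d) also continue to hold, because each has inverse polynomial slack. Indeed, the events in them are defined by quadratic inequalities, a class of VC dimension $O(n^2)$, and the second moments in (b) are averages of variables bounded by $R^2$. The same uniform convergence shows that the output has true error at most $\epsilon$. □

## 5 Conclusion

Concentration and anti-concentration give noise tolerance polynomial in $\epsilon$. For efficient SQ algorithms, and conditionally for all efficient algorithms, they do not give tolerance linear in $\epsilon$. This remains so when both properties hold with nearly Gaussian constants in any fixed number of dimensions.

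We have not determined the exact exponent. For $k=1$ and label noise it lies between $1+c_a$ and 2, and our constant $c_a$ shrinks as the running time $n^a$ grows. Can noise $\epsilon^{1+\delta}$ be tolerated in polynomial time for every fixed $\delta>0$, or is some fixed exponent above 1 out of reach of every polynomial?

## A Definitions and Preliminaries

### A.1 Noise models

A distribution is *isotropic* if it has mean zero and identity covariance. Fix a target $f$ and a distribution $\mathcal D$.

Under *malicious noise* at rate $\eta$, each example $(\mathbf x,f(\mathbf x))$ with $\mathbf x\sim\mathcal D$ is replaced by an arbitrary pair with a fixed probability of at most $\eta$, independently of $\mathbf x$ and of the other examples. The replacements may be chosen adaptively. Our lower bounds only use replacements drawn from a fixed distribution.

Under *adversarial label noise* at rate $\eta$, the examples are independent draws from a distribution with marginal $\mathcal D$ and with $\Pr[y\ne f(\mathbf x)]\le\eta$.

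An algorithm *learns to error $\epsilon$* if, with probability at least $1/2$, it outputs $h:\mathbf R^n\to\{-1,1\}$ with $\Pr_{\mathbf x\sim\mathcal D}[h(\mathbf x)\ne f(\mathbf x)]\le\epsilon$. Our lower bounds also hold if error is measured against the observed labels, since they count only mistakes on good examples. Running time counts operations on real numbers, including sampling, and includes the time to evaluate $h$.

### A.2 Statistical queries

Let $Q$ be the distribution of the noisy examples. For malicious noise, this presumes that the replacements come from a fixed distribution. An SQ algorithm adaptively submits functions $q:\mathbf R^n\times\{-1,1\}\to[-1,1]$. For each one, it receives a number within the *tolerance* $\tau$ of $\mathbf E_Q[q]$. It must succeed for every oracle that answers in this way. Its *complexity* is the larger of $1/\tau$ and the number of queries.

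### A.3 Sparse noisy parities

In the *$(t,\nu)$-parity problem*, we receive independent pairs $(\mathbf z,y)$ with $\mathbf z$ uniform in $\{-1,1\}^N$. Either $y$ is an independent uniform sign, or $y$ is $\chi_J(\mathbf z)$ flipped independently with probability $\nu$, for an unknown set $J$ of size $t$. We must decide which, with success probability at least $2/3$.

The *sparse noisy parity hypothesis* states that there are constants $b>0$ and $t_0$ such that, for all fixed $t\ge t_0$ and $\nu\in(0,1/2)$, no randomized algorithm solves this problem in time $O(N^{bt})$. The known algorithms, such as those of [11, 18], take time $N^{\Omega(t)}$. The hypothesis is used only in Theorem 2.
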